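# Data-Driven Multistage Stochastic Linear Programming: Squared Convergence Rates for Almost Every Cost Vector

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $T$-stage stochastic linear programs driven by an unknown $p$-dimensional Markov process with twice differentiable densities, observed through $N$ trajectories. Park, Jia and Hanasusanto bounded the suboptimality of a data-driven first-stage decision by $\widetilde O(T^{3/2}N^{-2/(p+4)})$. We show that the exponent of $N$ can be doubled for almost all instances, without a margin, strong convexity or stability assumption. For $p\ge4$, as in their formulation, a single scheme attains $\widetilde O(T(T/N)^{2/(p+4)})$ on every instance, and $\widetilde O(N^{-4/(p+4)})$ for Lebesgue-almost every shift of the cost vectors. Under a uniform random shift of size $\rho\le 1$, it attains $\widetilde O(\rho^{-1}T^2(T/N)^{4/(p+4)})$. A lower bound shows that this dependence on $N$ and $\rho$ is optimal up to logarithms whenever $\rho\ge N^{-2/(p+4)}$. For $p\le3$ we obtain the almost-everywhere rate $\widetilde O(N^{-1/2})$.

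**Keywords** multistage stochastic linear program · Markov dependence · out-of-sample guarantee · fast rates · smoothed analysis

## 1 Introduction

A multistage stochastic linear program (MSLP) models a sequence of decisions that adapt to gradually revealed data. Scenario-tree approximations require sample sizes that grow exponentially with the number of stages [15]. When the data are Markovian, the tree can be made to recombine, and stochastic dual dynamic programming (SDDP) [14] applies. If the transition law is unknown, one must also ask how well a decision computed from historical trajectories performs under the true process.

Park, Jia and Hanasusanto [13] answer this question for Nadaraya–Watson estimates of the transitions. Their Theorem 3 and Corollary 1 bound the first-stage suboptimality by $\widetilde O(T^{3/2}N^{-2/(p+4)})$. Park and Hanasusanto [12] later obtained the rate $N^{-1/(p+2)}$ under Lipschitz conditions, using two long trajectories. In both results, the decision converges only as fast as the underlying regression estimate.

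Decisions can converge faster than estimates when near-ties are rare. This is known under margin conditions for classification [1], optimal stopping [4], contextual linear optimization [7] and reinforcement learning with finitely many actions [8]. The last of these papers also argues heuristically that such conditions are typical. For continuous actions, fast rates have been proved under stability [6] and growth [18] assumptions. Yang and Yuan [19] relate them to the local geometry of the support function in static linear problems. The conditions of [13] include no assumption of this kind.

This paper shows that none is needed outside a null set of cost vectors. There are two difficulties. First, the states visited by an optimal policy move with the costs, so one cannot argue that each state is nondegenerate separately. We instead control near-ties at all stages through the curvature of one concave function, the optimal value. Second, the estimation errors at two nearby states must nearly cancel. Estimating the whole transition density is too costly for this purpose: it has $2p$ variables, and even its squared error is of order $N^{-2/(p+2)}$. We obtain the cancellation by regressing realized costs twice. Table 1 compares the guarantees.

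**Table 1** First-stage suboptimality for $p\ge4$, up to logarithms and problem constants

| | Park et al. [13] | Park and Hanasusanto [12] | This paper |
|---|---|---|---|
| Data | $N$ trajectories | two trajectories of length $N+1$ | $N$ trajectories |
| Smoothness | $C^2$ | Lipschitz | $C^2$ |
| Every cost vector | $T^{3/2}N^{-\frac2{p+4}}$ | $T^{\frac{p+3}{p+2}}N^{-\frac1{p+2}}$ | $T(T/N)^{\frac2{p+4}}$ |
| Almost every cost vector | – | – | $N^{-\frac4{p+4}}$ |
| Random shift of size $\rho\le1$ | – | – | $\rho^{-1}T^2(T/N)^{\frac4{p+4}}$ |
| Lower bound under that shift | – | – | $\rho^{-1}N^{-\frac4{p+4}}$ for $\rho\ge N^{-\frac2{p+4}}$ |

Our contributions are the following.

1. We prove a finite-sample bound on the quantity studied in [13, Theorem 3]. It has a smaller power of $T$ for every cost vector and twice the exponent in $N$ for almost every cost vector (Theorem 1, Corollary 1).
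2. We prove a growth inequality that holds for all policies at once (Lemma 3). It takes the place of a margin assumption.
3. We prove a matching lower bound for the first-stage decision under random cost shifts (Theorem 2).

Several tools come from earlier work. Backward regression of realized costs is due to Longstaff and Schwartz [10], and evaluating its errors along an optimal policy follows Bagnell et al. [2]. Our weights are an estimated version of stochastic mesh weights [5]. The use of least-squares orthogonality with sample splitting follows Newey and Robins [11]. Random cost perturbations are standard in smoothed analysis [3,16], and Lemma 3 is related to the coordinatewise stability argument of Suggala and Netrapalli [17]. The lower bound uses the moment-matching method of Lepski, Nemirovski and Spokoiny [9].

**Notation and terminology.** We write $[t]=\{1,\dots,t\}$ and $\operatorname{osc}u=\sup u-\inf u$. The $k$-th unit vector is $\mathbf e_k$, and $\mathbb B(\xi,h)$ is a closed Euclidean ball. Tildes mark random variables, and $\widetilde O$ hides logarithms. The positive constants $C$ and $c$ may change between occurrences. They depend only on $p$ and on the constants in (A3) and (A4) below.

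## 2 Problem Statement

Let $T\ge3$. The coefficients $(c_t,b_t,A_t,B_t)$ of stage $t$ are known bounded Borel functions of a parameter $\xi_t\in\Xi_t$. The feasible set is
$$\mathcal X_t(x,\xi)=\{z\in\mathbb R^{d_t}:A_t(\xi)z+B_t(\xi)x\le b_t(\xi)\}.$$
In the formulation of [13], $\xi_t$ lists the entries of all four coefficient arrays, so $p\ge4$.

Put $d=\max_{t<T}d_t$ and $m=\sum_{t<T}d_t\le dT$. A *cost shift* is a vector $\theta=(\theta_1,\dots,\theta_{T-1})\in\mathbb R^m$. It replaces $c_t$ by $c_t^\theta=c_t+\theta_t$, where $\theta_T=0$. The shift is part of the instance, and the decision maker knows $c_t^\theta$. In the model of [13], it simply translates the parameter vectors.

Write $P_tu(\xi)=\mathbb E[u(\tilde\xi_{t+1})\mid\tilde\xi_t=\xi]$. For functions of two arguments, $P_t$ acts on the second. The true problem is
$$Q_t^\theta(x,\xi)=\min_{z\in\mathcal X_t(x,\xi)}\ c_t^\theta(\xi)^\top z+P_tQ^\theta_{t+1}(z,\xi),\qquad Q^\theta_{T+1}\equiv0.\tag{2.1}$$
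Its optimal value is $V(\theta)=Q_1^\theta(x_0,\xi_1)$. The suboptimality of a first-stage decision $z$ is
$$\operatorname{gap}_\theta(z)=c_1^\theta(\xi_1)^\top z+P_1Q_2^\theta(z,\xi_1)-V(\theta).$$
We omit the superscript $\theta$ when the shift is fixed.

### 2.1 Assumptions

Fix $\rho>0$ and let $\Theta=[-\rho,\rho]^m$.

(**A1**) **Markovian Data.** The set $\Xi_1=\{\xi_1\}$ is a singleton, and $(\tilde\xi_t)$ is a Markov process with unknown law. We observe $N$ independent trajectories $(\xi_t^i)_{t\in[T]}$.

(**A2**) **Relatively Complete Recourse and Compactness.** There are known sets $X_t$ of $\ell_1$-diameter at most $D$, with $X_0=\{x_0\}$, such that $\emptyset\ne\mathcal X_t(x,\xi)\subseteq X_t$ for all $x\in X_{t-1}$ and $\xi\in\Xi_t$.

(**A3**) **Regular Support.** For $t\ge2$, the set $\Xi_t\subseteq[0,1]^p$ is known and compact. For some $c_\Xi>0$, we have $\operatorname{vol}(\Xi_t\cap\mathbb B(\xi,h))\ge c_\Xi h^p$ for all $\xi\in\Xi_t$ and $h\le1$.

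(**A4**) **Differentiability.** For $2\le t<T$, the density of $(\tilde\xi_t,\tilde\xi_{t+1})$ on $\Xi_t\times\Xi_{t+1}$ is the restriction of a $C^2$ function on $\mathbb R^{2p}$. This function and its partial derivatives up to order two are bounded by $\bar f$. Both marginal densities are at least $\underline f>0$ on their supports. The operator $P_t$ is defined by this density.

(**A5**) **Lipschitz and Bounded Cost-to-go.** There are $L,H>0$ such that, whenever $\|\theta\|_\infty\le2\rho$, each $Q_t^\theta(\cdot,\xi)$ is $L$-Lipschitz on $X_{t-1}$ in the $\ell_1$-norm, and $\operatorname{osc}Q_t^\theta(x,\cdot)\le H$ for all $x\in X_{t-1}$.

These are quantitative forms of the conditions in [13], with one addition. The addition is the known, regular support in (A3), which we use to treat the boundary; every convex body is regular in this sense. The constant $\underline f$ plays the role of $g_{\min}$ in [13]. The range $H$, which is always finite, replaces their standard deviation bound. The Lipschitz condition is the conclusion of [13, Lemma 1], whose argument applies for every $\rho$ when the Hoffman constants of the constraints are bounded.

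### 2.2 Discretized Problem

Fix $\eta>0$. For $t\in[T-1]$, choose an $\eta$-net $\mathcal N_t\subseteq X_t$ in the $\ell_1$-norm with at most $M=(1+2D/\eta)^d$ points. Let $\mathcal N_0=\{x_0\}$. In the *discretized problem*, an action in state $x\in\mathcal N_{t-1}$ is a pair in
$$\mathcal A_t(x,\xi)=\{(z,y)\in\mathcal X_t(x,\xi)\times\mathcal N_t:\|z-y\|_1\le\eta\}.$$
It costs $c_t(\xi)^\top z$ and leads to state $y$. The value functions are $\bar Q_T=Q_T$ and
$$\bar Q_t(x,\xi)=\min_{(z,y)\in\mathcal A_t(x,\xi)}c_t(\xi)^\top z+P_t\bar Q_{t+1}(y,\xi).\tag{2.2}$$

To estimate the conditional expectations, fix $\delta\in(0,1)$ and set
$$n=\Big\lfloor\frac N{2T}\Big\rfloor,\quad \ell=\log\frac{TNM}\delta,\quad h=\Big(\frac\ell n\Big)^{\frac1{p+4}},\quad \epsilon=h^2,\quad \nu=\sqrt{\frac\ell n},\quad \tau=TL\eta.$$
Take disjoint batches $I_t,J_t\subset[N]$, $t\in[T-1]$, each of size $n$.

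For $t\ge2$, choose a maximal set of points $a_{t,k}\in\Xi_t$ at pairwise Euclidean distances greater than $h$. Their Voronoi cells $\mathcal C_{t,k}$ partition $\Xi_t$. We call a function *piecewise affine* if it is affine on each cell. Let $\phi_{t,k}(\xi)=(1,(\xi-a_{t,k})/h)$ on $\mathcal C_{t,k}$, and let it be zero elsewhere.

For a batch $I$, an index $i\in I$ and $\xi\in\mathcal C_{t,k}$, the least-squares weights are
$$w_t^i(\xi)=\frac{\phi_{t,k}(\xi)^\top(\hat G^I_{t,k})^{+}\phi_{t,k}(\xi_t^i)}{nh^p},\qquad \hat G^I_{t,k}=\frac1{nh^p}\sum_{j\in I}\phi_{t,k}(\xi_t^j)\phi_{t,k}(\xi_t^j)^\top,\tag{2.3}$$
where $+$ denotes the pseudoinverse. We compose two such regressions. For $i\in I_t$, set
$$\omega_t^i(\xi)=\sum_{j\in J_t}w_t^j(\xi)\,w_{t+1}^i(\xi_{t+1}^j)\quad(t\ge2),\qquad \omega_1^i=\frac1n.\tag{2.4}$$
Thus we pass from $\xi$ to its neighbors in $J_t$, follow them for one stage, and pass to their neighbors in $I_t$. The second step spreads the weight over many more trajectories than a single regression would.

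**Algorithm 1.** For $t=T-1,\dots,1$:

1. For $y\in\mathcal N_t$ and $i\in I_t$, start in state $y$ and apply $\hat\pi_{t+1},\dots,\hat\pi_{T-1}$ along trajectory $i$. Let $Z_t^i(y)$ be the total cost from stage $t+1$ onward, including the terminal cost $Q_T$.
2. Set $\hat{\mathcal Q}_{t+1}(y,\xi)=\sum_{i\in I_t}\omega_t^i(\xi)Z_t^i(y)$.
3. Let $\hat\pi_t(x,\xi)$ minimize $c_t(\xi)^\top z+\hat{\mathcal Q}_{t+1}(y,\xi)$ over $(z,y)\in\mathcal A_t(x,\xi)$, with ties broken lexicographically.

Output $\hat x_1$, the $z$-component of $\hat\pi_1(x_0,\xi_1)$.

The algorithm uses the shift only through the actual costs, and it does not use $\rho$, $L$ or $H$. It solves $O(TNM^2)$ linear programs. This count is exponential in $d$, so the improvement we claim is statistical.

### 2.3 Out-of-Sample Performance Guarantee

We first record the discretization error.

**Lemma 1 (Discretization Error)** *If $\|\theta\|_\infty\le2\rho$, then $|\bar Q_t^\theta-Q_t^\theta|\le(T-t)L\eta\le\tau$ on $\mathcal N_{t-1}\times\Xi_t$.*

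*Proof* The claim holds at stage $T$. Every feasible $z$ belongs to some pair $(z,y)\in\mathcal A_t(x,\xi)$. For every such pair, (A5) and induction show that the objectives of (2.1) and (2.2) differ by at most $L\eta+(T-t-1)L\eta$. ∎

Given the data, let $W_t(x,\xi)$ be the true expected cost of following $\hat\pi$ from stage $t$ in the discretized problem. Thus $W_T=Q_T$ and $W_t\ge\bar Q_t$. Define
$$\Delta_t(y,\xi)=\hat{\mathcal Q}_{t+1}(y,\xi)-P_tW_{t+1}(y,\xi),\qquad \Omega=\max_{t\ge2}\max_{x\in\mathcal N_{t-1}}\operatorname{osc}W_t(x,\cdot).$$
In the next lemma, the regression rate $\epsilon$ multiplies only the difference between two cost-to-go functions.

**Lemma 2 (Generalization Bound for Differences)** *If $h\le c$, then with probability at least $1-\delta$, for all $t\in[T-1]$, $y,y'\in\mathcal N_t$ and $\xi\in\Xi_t$,*
$$|\Delta_t(y,\xi)-\Delta_t(y',\xi)|\le C\epsilon\operatorname{osc}\big(W_{t+1}(y,\cdot)-W_{t+1}(y',\cdot)\big)+C\sqrt T(\nu+\epsilon^2)\,\Omega.$$

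The proof is in Appendix A.1.

Next we quantify near-ties. The function $V$ is concave, because it is an infimum over policies of affine functions of $\theta$. For $\theta\in\Theta$ and $0<r\le\rho$, define its *curvature at scale $r$* by
$$\kappa(\theta,r)=\frac{mD}\rho+\frac1{r^2}\sum_{k=1}^m\big[2V(\theta)-V(\theta+r\mathbf e_k)-V(\theta-r\mathbf e_k)\big].\tag{2.5}$$

Hold the data fixed. Let $(z_t^\star,y_t^\star)$ be the actions of an optimal policy for (2.2) along a fresh trajectory, with $y_0^\star=x_0$. Let $(\hat z_t,\hat y_t)=\hat\pi_t(y^\star_{t-1},\tilde\xi_t)$ be the action that $\hat\pi$ would take in the same state. Put
$$R_t=\mathbb E\big[(W_t-\bar Q_t)(y^\star_{t-1},\tilde\xi_t)\big],\qquad R=\max_tR_t,\qquad \Gamma=\sum_{t<T}\mathbb E\|\hat z_t-z_t^\star\|_1 .$$

**Lemma 3 (Growth Inequality)** *For every policy $\hat\pi$ of the discretized problem, every $\theta\in\Theta$ and every $0<r\le\rho$,*
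$$\Gamma\le\frac{m(R+4\tau)}r+r\,\kappa(\theta,r).$$

*Proof* Fix a stage $t<T$ and a coordinate $j\in[d_t]$. Let $\mathbf e_k$ be the corresponding direction in $\mathbb R^m$, and let $\bar V$ denote the optimal value of (2.2).

Define two policies $\pi^+$ and $\pi^-$ that act optimally for $\theta$ before stage $t$. On the event $\{\hat z_{t,j}<z^\star_{t,j}\}$, policy $\pi^+$ follows $\hat\pi$ from stage $t$ onward, while $\pi^-$ continues optimally. On the complementary event their roles are exchanged. The event is known at stage $t$, so both policies are nonanticipative.

Exactly one of the two policies switches on each trajectory. Their expected costs under $\theta$ therefore sum to $2\bar V(\theta)+R_t$. In coordinate $j$ at stage $t$, policy $\pi^+$ plays the smaller of $\hat z_{t,j}$ and $z^\star_{t,j}$, and $\pi^-$ plays the larger. Evaluating $\pi^\pm$ under the shifts $\theta\pm r\mathbf e_k$ gives
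$$\bar V(\theta+r\mathbf e_k)+\bar V(\theta-r\mathbf e_k)\le2\bar V(\theta)+R_t-r\,\mathbb E|\hat z_{t,j}-z^\star_{t,j}|.$$
By Lemma 1, replacing $\bar V$ with $V$ costs at most $4\tau$. Sum over the $m$ pairs $(t,j)$ and divide by $r$. ∎

Concavity alone limits how often the curvature can be large.

**Lemma 4 (Generic Curvature)** *If $\tilde\theta$ is uniform on $\Theta$, then $\mathbb E\,\kappa(\tilde\theta,r)\le2mD/\rho$ for every $0<r\le\rho$. Moreover, $\sup_{0<r\le\rho}\kappa(\theta,r)<\infty$ for almost every $\theta\in\Theta$.*

The proof is in Appendix A.2. We can now state the main result.

**Theorem 1 (Out-of-Sample Performance Guarantee)** *Assume (A1)–(A5), and suppose that $\alpha:=T\epsilon+T^{3/2}\nu\le c$. There is a constant $C_1$ such that the following holds with $r=\min\{\rho,2C_1mL\epsilon\}$. For every $\theta\in\Theta$, with probability at least $1-\delta$, both*
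$$\operatorname{gap}_\theta(\hat x_1)\le C\big(HT\epsilon+HT^{3/2}\nu+TL\eta\big)\tag{2.6}$$
*and*
$$\operatorname{gap}_\theta(\hat x_1)\le C\Big(\big[mL^2\kappa(\theta,r)+HT^2\big]\epsilon^2+HT^{3/2}\nu+TL\eta\Big).\tag{2.7}$$

*Proof* We work on the event of Lemma 2. We first prove a first-order bound and then use it to obtain the second-order bound.

*Step 1: recursion.* Fix $(x,\xi)$ at a stage $t<T$. Let $(z^\star,y^\star)$ be optimal in (2.2), and let $(\hat z,\hat y)=\hat\pi_t(x,\xi)$. We have $W_t(x,\xi)=c_t(\xi)^\top\hat z+P_tW_{t+1}(\hat y,\xi)$, and $(\hat z,\hat y)$ minimizes the estimated objective. Hence
$$(W_t-\bar Q_t)(x,\xi)\le P_t(W_{t+1}-\bar Q_{t+1})(y^\star,\xi)+\Delta_t(y^\star,\xi)-\Delta_t(\hat y,\xi).\tag{2.8}$$
By (A5) and Lemma 1, $P_1Q_2(\hat x_1,\xi_1)\le P_1W_2(\hat y_1,\xi_1)+\tau$. Therefore
$$\operatorname{gap}_\theta(\hat x_1)\le W_1(x_0,\xi_1)-V(\theta)+\tau\le R_1+2\tau.\tag{2.9}$$

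*Step 2: first-order bound.* Let $\bar e=\max_t\sup(W_t-\bar Q_t)$, which is finite. Lemma 1 gives $\Omega\le H+2\tau+\bar e$. The oscillation in Lemma 2 is at most $2\Omega$, and $T^{3/2}\epsilon^2\le(T\epsilon)^2\le\alpha$. Iterating (2.8) thus yields
$$\bar e\le C\alpha\Omega\le C\alpha(H+2\tau+\bar e).$$
For $c$ small enough, this implies
$$\bar e\le C\alpha(H+\tau),\qquad\Omega\le C(H+\tau).\tag{2.10}$$
Since $R_1\le\bar e$, inequality (2.6) follows from (2.9).

*Step 3: cancellation at nearby states.* By (A5) and Lemma 1,
$$|W_{t+1}(y,\cdot)-W_{t+1}(y',\cdot)|\le L\|y-y'\|_1+2\tau+\bar e.$$
Substituting this and (2.10) into Lemma 2 gives, for a constant $C_1$,
$$|\Delta_t(y,\xi)-\Delta_t(y',\xi)|\le C_1L\epsilon\|y-y'\|_1+\zeta,$$
where
$$\zeta=C\epsilon\big[\tau+\alpha(H+\tau)\big]+C\sqrt T(\nu+\epsilon^2)(H+\tau).$$
Take expectations in (2.8) along the optimal policy, and use $\|\hat y_t-y_t^\star\|_1\le\|\hat z_t-z_t^\star\|_1+2\eta$. This gives
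$$R_t\le R_{t+1}+C_1L\epsilon\big(\mathbb E\|\hat z_t-z_t^\star\|_1+2\eta\big)+\zeta.$$
Since $R_T=0$ and $\alpha\le1$, summation yields
$$R\le C_1L\epsilon\,\Gamma+C\big(HT^2\epsilon^2+HT^{3/2}\nu+\tau\big).\tag{2.11}$$

*Step 4: second-order bound.* If $r=2C_1mL\epsilon$, Lemma 3 gives
$$C_1L\epsilon\,\Gamma\le\tfrac12R+2\tau+2C_1^2mL^2\epsilon^2\kappa(\theta,r).\tag{2.12}$$
Otherwise $r=\rho<2C_1mL\epsilon$. Then $\Gamma\le mD\le\rho\,\kappa(\theta,r)$, so (2.12) holds again. Insert (2.12) into (2.11), move $R/2$ to the left, and apply (2.9). This proves (2.7). ∎

The following corollary makes the rates explicit.

**Corollary 1** *Let $p\ge4$ and $\eta=1/N$, and suppose that $T\epsilon\le c$.*

*(a) For every $\theta\in\Theta$, with probability at least $1-\delta$,*
$$\operatorname{gap}_\theta(\hat x_1)\le CHT\epsilon+\frac{CTL}N=\widetilde O\big(T(T/N)^{\frac2{p+4}}\big).$$

*(b) Let $\tilde\theta$ be uniform on $\Theta$ and independent of the data, and let $\gamma\in(0,1)$. With probability at least $1-\delta-\gamma$,*
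$$\operatorname{gap}_{\tilde\theta}(\hat x_1)\le C\Big(H+\frac{d^2L^2D}{\gamma\rho}\Big)(T\epsilon)^2+\frac{CTL}N.$$

*(c) Take $\delta=N^{-2}$. For almost every $\theta\in\Theta$, almost surely as $N\to\infty$,*
$$\operatorname{gap}_\theta(\hat x_1)=O\big((\log N/N)^{\frac4{p+4}}\big).$$
*For $p\le3$, statement (c) holds with exponent $1/2$.*

*Proof* For $p\ge4$ we have $\nu\le\epsilon^2$, so $T^{3/2}\nu\le(T\epsilon)^2\le T\epsilon$. Part (a) follows from (2.6). Part (b) follows from (2.7), Lemma 4 and Markov's inequality, since $r$ does not depend on $\theta$ and $m\le dT$. For (c), combine (2.7) with the second part of Lemma 4 and the Borel–Cantelli lemma. When $p\le3$, the term $\nu$ dominates $\epsilon^2$. ∎

As in [13], let us treat the problem constants as fixed, and let us also fix $\rho$ and $\gamma$. The bound of [13] reaches accuracy $\epsilon_0$ with $\widetilde O(T^{3(p+4)/4}\epsilon_0^{-(p+4)/2})$ trajectories. Part (b) needs $\widetilde O(T^{(p+6)/2}\epsilon_0^{-(p+4)/4})$. For $p=6$, this replaces $T^{7.5}\epsilon_0^{-5}$ by $T^6\epsilon_0^{-2.5}$.

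*Remark 1* The rates extend to a complete feasible policy. Suppose that the feasible sets satisfy a Hoffman bound with constant $\Lambda\ge1$: each $z\in\mathcal X_t(x,\xi)$ is within $\ell_1$-distance $\Lambda\|x-x'\|_1$ of $\mathcal X_t(x',\xi)$. Run $\hat\pi$ in the discretized problem to obtain decisions $z_t$, with $z_T$ optimal at the last stage. Implement a nearest point $x_t\in\mathcal X_t(x_{t-1},\xi_t)$ to $z_t$. Then
$$\|x_t-z_t\|_1\le\Lambda(\|x_{t-1}-z_{t-1}\|_1+\eta),$$
so the expected cost is at most $W_1(x_0,\xi_1)+T^2\Lambda^T\eta\,\sup_{t,\xi}\|c^\theta_t(\xi)\|_\infty$. By (2.9), the bounds of Theorem 1 also apply to $W_1(x_0,\xi_1)-V(\theta)$. Taking $\eta=\Lambda^{-T}/N$ increases $\ell$ by at most $dT\log\Lambda$. The rates in $N$ are unchanged, and the dependence on $T$ remains polynomial. ∎

## 3 Lower Bound

We now show that Corollary 1(b) is sharp in $N$ and $\rho$, even when only the first-stage decision is required.

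**Theorem 2 (Lower Bound under Random Cost Shifts)** *Let $p\ge1$, let $N$ be sufficiently large in terms of $p$, and let $N^{-2/(p+4)}\le\rho\le1$. There are a three-stage program with $m=3$ and a finite family of laws with the following properties.*

1. *Assumptions (A1)–(A5) hold with constants that depend only on $p$.*
2. *Let $\tilde\theta$ be uniform on $\Theta$ and independent of the data. For every rule that maps the shift and the $N$ trajectories to a feasible decision $\hat x_1$, some law in the family satisfies*
$$\mathbb P\left(\operatorname{gap}_{\tilde\theta}(\hat x_1)\ge2^{-19}\,\frac{N^{-4/(p+4)}}{\rho\log^2N}\right)\ge\frac1{16}.$$

The proof is in Appendix B. For $p\ge4$ and this range of $\rho$, Theorem 2 and Corollary 1(b) identify the minimax rate under random shifts as $\rho^{-1}N^{-4/(p+4)}$, up to logarithms.

At $\rho=N^{-2/(p+4)}$, the lower bound is of order $N^{-2/(p+4)}/\log^2N$. Hence no scheme can attain the doubled exponent uniformly over all cost vectors. The hard instance depends on $N$ and $\rho$, and its coefficients are nonlinear functions of $\xi_t$. Theorem 2 is therefore a minimax statement over the class of Section 2; individual instances may admit faster rates.

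## 4 Conclusion

For data-driven MSLP with Markovian parameters and $p\ge4$, the regression rate $N^{-2/(p+4)}$ can be squared for almost every cost vector. Under random cost shifts, the squared rate holds with polynomial dependence on the horizon and is optimal up to logarithms. Two questions remain open. For $p\le3$, our upper bound $N^{-1/2}$ does not match the lower bound. We also do not know whether the SDDP scheme of [13] itself attains the faster rate.

## A Proofs in Section 2

### A.1 Proof of Lemma 2

By the choice of the centers,
$$\Xi_s\cap\mathbb B(a_{s,k},h/2)\subseteq\mathcal C_{s,k}\subseteq\mathbb B(a_{s,k},h).$$
Each cell therefore has volume and probability between $ch^p$ and $Ch^p$. There are at most $Ch^{-p}\le Cn$ cells per stage.

We will use at most $CTN^2M^2\le Ce^{2\ell}$ scalar concentration inequalities. We apply each with failure probability $2e^{-C'\ell}$. For a large enough constant $C'$, all of them hold together with probability at least $1-e^{-\ell}\ge1-\delta$.

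*Step 1: least-squares weights.* Let $U$ be a fixed function of a trajectory with $|U|\le b$ that vanishes unless $\tilde\xi_s\in\mathcal C_{s,k}$. Write $U^i$ for its value on trajectory $i$. Its variance is at most $Cb^2h^p$, and $\ell/(nh^p)=\epsilon^2$. Bernstein's inequality gives, for a batch $I$,
$$\Big|\frac1{nh^p}\sum_{i\in I}(U^i-\mathbb EU)\Big|\le Cb\epsilon.\tag{A.1}$$

The matrix $G_{s,k}=\mathbb E\hat G^I_{s,k}$ has eigenvalues in $[c,C]$. The upper bound is immediate. For the lower bound, take a unit vector $(v_0,v)$ and $0<\beta\le1/2$. The set $\{u\in\mathbb B(0,1):|v_0+v^\top u|\le\beta\}$ is empty if $\|v\|_2\le1/4$, and otherwise lies in a slab of width $8\beta$. For a small constant $\beta$, it follows that $|(v_0,v)^\top\phi_{s,k}|\ge\beta$ on at least half of the cell by volume. The bound on the marginal density now gives the claim.

Apply (A.1) to each entry of $\hat G^I_{s,k}$. For $h\le c$, this matrix also has eigenvalues between two positive constants. Consequently the weights (2.3) reproduce piecewise affine functions, and in particular they sum to one. Each cell contains at most $Cnh^p$ points of the batch. The weight $w^i_s(\xi)$ vanishes unless $\xi^i_s$ lies in the cell of $\xi$, and
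$$|w_s^i(\xi)|\le\frac C{nh^p},\qquad\sum_{i\in I}|w_s^i(\xi)|\le C.\tag{A.2}$$
Now suppose only that $|U|\le b$ and $\mathbb E[\phi_{s,k}(\tilde\xi_s)U]=0$ for all $k$. Applying (A.1) to the coordinates of $\phi_{s,k}(\tilde\xi_s)U$ gives
$$\sup_\xi\Big|\sum_{i\in I}w_s^i(\xi)U^i\Big|\le Cb\epsilon.\tag{A.3}$$

For Steps 2 and 3, fix $2\le t<T$ and condition on the batches of all later stages. This fixes $\hat\pi_s$ and $W_s$ for $s>t$, and does not affect the law of the batches $I_t$ and $J_t$.

*Step 2: a fixed test function.* We claim that a fixed bounded Borel function $u$ on $\Xi_{t+1}$ satisfies
$$\sup_\xi\Big|\sum_{i\in I_t}\omega_t^i(\xi)u(\xi_{t+1}^i)-P_tu(\xi)\Big|\le C\epsilon\operatorname{osc}u.\tag{A.4}$$
The weights sum to one, so after centering and scaling it suffices to prove the bound $C\epsilon$ when $|u|\le1$.

Let $\bar u$ be the orthogonal projection of $u$ onto the piecewise affine functions, in $L^2$ of the law of $\tilde\xi_{t+1}$. The bounds on $G_{t+1,k}$ give $|\bar u|\le C$. Let $\hat u=\sum_{i\in I_t}w^i_{t+1}(\cdot)\,u(\xi^i_{t+1})$. The difference in (A.4) equals
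$$\begin{aligned}&\sum_{j\in J_t}w_t^j(\xi)(\hat u-\bar u)(\xi^j_{t+1})+\sum_{j\in J_t}w_t^j(\xi)\big[\bar u(\xi^j_{t+1})-P_t\bar u(\xi_t^j)\big]\\&\qquad+\Big[\sum_{j\in J_t}w_t^j(\xi)P_t\bar u(\xi_t^j)-P_t\bar u(\xi)\Big]+P_t(\bar u-u)(\xi).\end{aligned}$$

The weights reproduce $\bar u$. Hence (A.3), with $s=t+1$ and $U=(u-\bar u)(\tilde\xi_{t+1})$, gives $|\hat u-\bar u|\le C\epsilon$. By (A.2), the first term is at most $C\epsilon$ in absolute value. So is the second term, by (A.3) with $s=t$ and $U=\bar u(\tilde\xi_{t+1})-P_t\bar u(\tilde\xi_t)$.

For the last two terms, let $f$ be the joint density, with marginals $f_t$ and $f_{t+1}$. Put $g(\xi,\xi')=f(\xi,\xi')/(f_t(\xi)f_{t+1}(\xi'))$. Then
$$P_tv(\xi)=\mathbb E[g(\xi,\tilde\xi_{t+1})\,v(\tilde\xi_{t+1})]$$
for every bounded $v$. Integrating the extension of $f$ over $\Xi_{t+1}$ or $\Xi_t$ extends the marginals to $C^2$ functions with bounded derivatives. For $h\le c$, these are at least $\underline f/2$ within distance $h$ of the supports. By Taylor's theorem, $g$ is within $Ch^2=C\epsilon$ of a piecewise affine function in either argument, uniformly in the other.

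Approximation in the first argument shows that $P_t\bar u$ is within $C\epsilon$ of a piecewise affine function. By reproduction and (A.2), the third term is at most $C\epsilon$ in absolute value. Approximation in the second argument bounds the fourth term by $C\epsilon$, because $\bar u-u$ is orthogonal to all piecewise affine functions. This proves (A.4).

*Step 3: noise in the realized costs.* For $\xi\in\mathcal C_{t,k}$, we have $\omega_t^i(\xi)=\phi_{t,k}(\xi)^\top v_k^i$, where
$$v_k^i=\frac1{nh^p}(\hat G^{J_t}_{t,k})^{-1}\sum_{j\in J_t}\phi_{t,k}(\xi_t^j)\,w^i_{t+1}(\xi^j_{t+1}).$$
Step 1 gives $\sum_i\|v_k^i\|_2\le C$. A pair of cells $\mathcal C_{t,k}\times\mathcal C_{t+1,k'}$ has probability at most $Ch^{2p}$. By Bernstein's inequality, it contains at most $C(nh^{2p}+\ell)$ transitions from $J_t$. Hence $\max_i\|v_k^i\|_2\le C(nh^{2p}+\ell)/(nh^p)^2$, and
$$\ell\sum_i\|v_k^i\|_2^2\le C(\nu^2+\epsilon^4).\tag{A.5}$$

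Let $y_s^i$ be the states visited when computing $Z_t^i(y)$. Telescoping gives
$$Z_t^i(y)-W_{t+1}(y,\xi^i_{t+1})=\sum_{s=t+1}^{T-1}\big[W_{s+1}(y^i_s,\xi^i_{s+1})-P_sW_{s+1}(y^i_s,\xi^i_s)\big].$$
Condition also on the batch $J_t$ and on $(\xi^i_{t+1})_{i\in I_t}$. This fixes the vectors $v_k^i$. By the Markov property, the displayed sums are independent over $i$, and each consists of fewer than $T$ martingale differences. The differences are bounded by $\max_{s>t,x}\operatorname{osc}W_s(x,\cdot)$. This number is fixed by the conditioning and is at most $\Omega$.

Apply the Azuma–Hoeffding inequality for each $y$, each cell $k$ and each coordinate of $v_k^i$. Together with (A.5), it gives
$$\sup_\xi\Big|\sum_{i\in I_t}\omega_t^i(\xi)\big[Z_t^i(y)-W_{t+1}(y,\xi^i_{t+1})\big]\Big|\le C\sqrt T(\nu+\epsilon^2)\,\Omega.\tag{A.6}$$

For $t\ge2$, the lemma follows from (A.6) at $y$ and $y'$, together with (A.4) for $u=W_{t+1}(y,\cdot)-W_{t+1}(y',\cdot)$. For $t=1$, condition on the later batches as before. Then $\Delta_1(y,\xi_1)$ is an average of $n$ independent sums of fewer than $T$ martingale differences. The Azuma–Hoeffding inequality gives $|\Delta_1(y,\xi_1)|\le C\sqrt T\nu\,\Omega$. ∎

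### A.2 Proof of Lemma 4

Extend $V$ to $\mathbb R^m$ as the infimum of the expected cost over feasible policies. Fix all coordinates except the $k$-th, and call the resulting concave function $v$. By (A2), its slopes lie in an interval of length $D$. Thus $\mu=-v''$ is a nonnegative measure of mass at most $D$, and
$$2v(u)-v(u+r)-v(u-r)=\int(r-|w-u|)_+\,\mu(dw).$$
The integral of this expression over $u\in\mathbb R$ is at most $r^2D$. Its average over $[-\rho,\rho]$ is therefore at most $r^2D/(2\rho)$. Summing over $k$ proves the first claim.

The expression is also at most $r\,\mu([u-r,u+r])$. By the differentiation theorem for finite measures, $\sup_{r>0}\mu([u-r,u+r])/r$ is finite for almost every $u$. Fubini's theorem and a union over the $m$ coordinates give the second claim. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 2

We construct two mixtures of laws that the data cannot distinguish, but that require different first-stage decisions. The following symbols are local to this proof:
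$$h=\frac1{\lceil N^{1/(p+4)}\rceil},\qquad K=\lceil\log N\rceil,\qquad r=4\rho,\qquad\lambda=\frac1{\lceil rK/h^2\rceil}.$$
Since $h^2\le\rho$, they satisfy
$$Nh^{p+4}\le1,\qquad r\lambda K\le h^2,\qquad\lambda K\le\tfrac14,\qquad\lambda\ge\frac{h^2}{2rK}.\tag{B.1}$$

*Step 1: the laws.* Let $\Xi_2=\Xi_3=[0,1]^p$. Fix a smooth function $\varphi$ with $|\varphi|\le1$ and compact support in $(0,1)^p$. Choose it to be odd under the reflection $u_1\mapsto1-u_1$ and equal to $1$ on a box of volume $1/4$.

Divide $\Xi_2$ into $h^{-p}$ cubes of side $h$, and let $\varphi_k$ be the copy of $\varphi$ rescaled to cube $k$. Let $\mathcal E$ be the union of the rescaled boxes and their reflections within the cubes. Then $\operatorname{vol}\mathcal E=1/2$.

For integers $j_k\in\{0,\dots,K\}$, put $\mu=\lambda\sum_kj_k\varphi_k$. With $\psi(\xi')=\sqrt{12}\,(\xi'_1-\frac12)$, define the joint density
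$$f(\xi,\xi')=1+r\mu(\xi)\psi(\xi').$$
By (B.1), $f$ is positive for large $N$, and its derivatives up to order two are bounded in terms of $p$. Both marginals are uniform, and $\mathbb E[\psi(\tilde\xi_3)\mid\xi_2]=r\mu(\xi_2)$. Since $\psi$ is odd about $1/2$, the variable $U=|2\tilde\xi_{3,1}-1|$ is uniform on $[0,1]$ conditionally on $\xi_2$.

*Step 2: the program.* Stage 1 chooses $x\in[-1,1]$. Stage 2 chooses $(x',y)$ with $x'=x$. It requires $|y|\le1$ if $\xi_2\in\mathcal E$, and $y=0$ otherwise. Both stages have zero cost before the shift. Stage 3 has optimal value
$$Q_3(x',y,\xi_3)=\psi(\xi_3)y+2r|x'-y-u_1|+r|y-u_2|,$$
where $u_1=4U-2$ and $u_2=-1+\lambda(\lfloor2U/\lambda\rfloor+\frac12)$. This is a linear program with a copy of $y$ and two bounded epigraph variables. Since $\rho\le1$, the quantities $D$, $L$ and $H$ are bounded by absolute constants. This proves the first assertion of the theorem.

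Direct integration gives
$$P_2Q_3(x',y,\xi_2)=r\big[\mu(\xi_2)y+\tfrac12(x'-y)^2+\chi(y)+2\big],$$
where $\chi(y)=\mathbb E|y-u_2|$. On $[-1,1]$, the convex function $\chi$ has slope $i\lambda$ on $((i-\frac12)\lambda,(i+\frac12)\lambda)$ for each integer $i$.

*Step 3: the first-stage objective.* Suppose that all $j_k$ have the same parity $\sigma\in\{0,1\}$. Write $\theta=(\theta_1,\theta_{21},\theta_{22})$, and put
$$\beta_1=(\theta_1+\theta_{21})/r\in[-\tfrac12,\tfrac12],\qquad\beta_2=\theta_{22}/r\in[-\tfrac14,\tfrac14].$$
Define the triangle wave $S$ by $S(u)=u$ for $|u|\le\frac12$ and $S(u+1)=-S(u)$.

For $\xi_2\in\mathcal E$, put $v=x-\beta_2-\mu(\xi_2)$. The second-stage optimality condition $v\in y+\partial\chi(y)$ is solved by
$$y=\frac v2+\frac\lambda2S(v/\lambda).$$
This point is feasible, since $|v|\le3/2$ and $\lambda\le1/4$. Off $\mathcal E$ we have $y=0$. In both cases, the second-stage value has derivative $\theta_{21}+r(x-y)$ in $x$.

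On $\mathcal E$, the function $\mu/\lambda$ takes integer values of parity $\sigma$ and integrates to zero. The first-stage objective $F_\sigma$ therefore has derivative
$$F_\sigma'(x)=r\Big[\beta_1+\frac{3x+\beta_2}4-(-1)^\sigma\frac\lambda4S\Big(\frac{x-\beta_2}\lambda\Big)\Big].$$
This derivative is increasing and $r$-Lipschitz. It depends on the integers $j_k$ only through $\sigma$, and hence so does the gap.

Let $x^\circ=-(4\beta_1+\beta_2)/3\in[-\frac34,\frac34]$. Call $\theta$ *separating* if $|S((x^\circ-\beta_2)/\lambda)|\ge1/4$. Conditionally on $(\tilde\theta_{21},\tilde\theta_{22})$, the argument of $S$ is uniform on an interval of length $2/(3\lambda)\ge1$. Since $|S|\ge1/4$ on half of every unit interval, $\tilde\theta$ is separating with probability at least $1/4$.

For a separating shift, $F_0'(x^\circ)$ and $F_1'(x^\circ)$ have opposite signs and magnitude at least $r\lambda/16$. A step of length $\lambda/16$ from $x^\circ$ shows that
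$$F_\sigma(x^\circ)-\min F_\sigma\ge g_0:=\frac{r\lambda^2}{512}\qquad(\sigma=0,1).$$
By convexity, every $x$ satisfies $F_\sigma(x)\ge F_\sigma(x^\circ)$ for at least one $\sigma$. Thus no decision has gap below $g_0$ under both parities.

*Step 4: indistinguishability.* Under hypothesis $\sigma$, draw the $j_k$ independently from the binomial law $\operatorname{Bin}(K,\frac12)$ conditioned on parity $\sigma$. These two laws have the same moments of every order $q<K$, because $\sum_j(-1)^j\binom Kjj^q=0$. Let $\mathbb P_\sigma$ be the resulting law of the data.

Condition on $\xi_2^1,\dots,\xi_2^N$, whose law does not depend on $\sigma$. Let $n_k$ of these points lie in cube $k$. The conditional density of the third-stage observations is the product over $k$ of
$$q_{\sigma,k}=\mathbb E_{j_k}\prod_{i:\ \xi_2^i\in\text{cube }k}\big(1+r\lambda j_k\,\varphi_k(\xi_2^i)\,\psi(\xi_3^i)\big).$$
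Expand this product. The products of the $\psi(\xi_3^i)$ over distinct index sets are orthonormal under Lebesgue measure. Terms of degree below $K$ cancel in $q_{0,k}-q_{1,k}$. By (B.1), each coefficient of degree $q$ has magnitude at most $h^{2q}$. Hence
$$\mathbb E\|q_{0,k}-q_{1,k}\|_{L^2}^2\le\sum_{q\ge K}\mathbb E\binom{n_k}qh^{4q}\le\sum_{q\ge K}\frac{(Nh^{p+4})^q}{q!}\le\frac2{K!}.$$
Total variation is subadditive over product measures. With the Cauchy–Schwarz inequality, this gives
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le h^{-p}\sqrt{2/K!}\le\tfrac12$$
for large $N$, because $K!$ grows faster than every power of $N$.

*Step 5: conclusion.* Fix a rule and a separating shift. By Steps 3 and 4, its probabilities of incurring a gap of at least $g_0$ under the two hypotheses sum to at least $1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\ge1/2$. Averaging over $\sigma$, the $j_k$ and $\tilde\theta$, this event has probability at least $1/16$. Some choice of the $j_k$ therefore gives probability at least $1/16$.

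Finally, (B.1), $h\ge\frac12N^{-1/(p+4)}$ and $K\le2\log N$ yield
$$g_0\ge\frac{h^4}{2^{13}\rho K^2}\ge2^{-19}\,\frac{N^{-4/(p+4)}}{\rho\log^2N}.$$
This completes the proof. ∎
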